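# A fourth-root law for stochastic approximation in uncapacitated assortment optimization under the multinomial logit model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the stochastic approximation policy of Peeters and den Boer (2022) for the uncapacitated multinomial logit model with no-purchase probability at least $p_0$. Their regret bound is $\sqrt T$ times a constant of order $1/p_0$. We show that, for small $p_0$, every deterministic, horizon-independent step-size sequence that is nonincreasing or $o(t^{-1/2})$ has worst-case regret of order at least $(\log(1/p_0)/p_0)^{1/4}\sqrt T$ for all large $T$, already with two products. This is tight: for step sizes $\alpha/(t+\beta)$ with $\alpha\ge1$ and $\beta\ge\alpha-1$, the asymptotic constant has exact order $(1/(\alpha p_0)+\alpha\log(1/p_0))^{1/2}$. In particular, the parameter-free choice $\alpha=1$, $\beta=0$ has $O(\sqrt T)$ regret. If the horizon is known, the same recursion can be tuned to have regret at most $10\sqrt T$ for all preference parameters.

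**KEYWORDS** assortment optimization, multinomial logit model, oscillating Brownian motion, regret lower bound, stochastic approximation

## 1 | INTRODUCTION

A seller who faces multinomial logit (MNL) demand and no capacity constraint should offer the products whose revenue exceeds a single threshold. Peeters and den Boer (2022) learn this threshold by moving it, after each customer, a small step towards the revenue just received. Their policy stores one number and does not need the horizon $T$. Its regret is $O(\sqrt T)$ for any number of products.

The guarantee depends on a lower bound $p_0$ on the no-purchase probability. It requires step sizes $\alpha/(t+\beta)$ with $\alpha\ge1/p_0$, and the proof yields a constant of order $1/p_0$. Since $p_0$ typically falls as products are added, this constant can be large. In their experiments the choice $\alpha=1$, which their analysis does not cover, performs much better.

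We determine how much can be gained by choosing the step sizes well. Over a broad class of horizon-independent sequences, and for small $p_0$, the best constant grows as the fourth root of $\log(1/p_0)/p_0$.

### 1.1 Literature review

Assortment learning under the MNL model is studied by Rusmevichientong et al. (2010), Sauré and Zeevi (2013) and Agrawal et al. (2019), among others. In the uncapacitated case, the Trisection policy of Chen et al. (2021) has regret $O(\sqrt T)$ with no condition on the preferences, and no policy has a better rate. Peeters and den Boer (2022), the work closest to ours, extend that lower bound to arbitrary revenues. Peeters et al. (2022) use stochastic approximation for a continuum of products. Because of Trisection, a lower bound that grows as $p_0\to0$ cannot hold for all policies. It has to come from the dynamics of the recursion, and we know of no earlier bound of this kind.

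Tying the step constant to the smallest slope of the mean field is customary for the method of Robbins and Monro (1951). See Neely (2021) for a related ratio problem. Our lower bound rests on a region in which the iterate receives little noise. Related phenomena are the noiseless traps of learning automata (Lamberton & Pagès, 2008) and the tendency of greedy learners to settle on low-variance actions (Denrell & March, 2001; Haupt & Narayanan, 2022). We analyze it with the oscillating Brownian motion of Keilson and Wellner (1978). Jain et al. (2019) study the value of a known horizon for choosing step sizes in gradient descent.

### 1.2 Contributions and outline

We prove three results.

- Theorem 1 bounds the regret for every $\alpha\ge1$, and so removes the requirement $\alpha\ge1/p_0$.
- Theorem 2, the main result, gives the fourth-root lower bound as $T\to\infty$, for $p_0$ below an absolute constant. It covers deterministic, horizon-independent step sizes that are nonincreasing or satisfy a Lindeberg-type condition. It also shows that the leading term in Theorem 1 is sharp for each $\alpha$.
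- Theorem 3 removes the dependence on $p_0$ when $T$ is known. Trisection already attains this rate. The new point is that the unmodified recursion does too, so the fourth root is a cost of not knowing the horizon.

Section 2 describes the model, Section 3 states the results, and the appendices contain the proofs.

## 2 | MODEL

There are $N$ products with known revenues $0<w_1<\dots<w_N\le1$ and unknown preference parameters $v_i\ge0$. In period $t$ the seller offers $S_t\subseteq[N]$ and observes $Y_t\in S_t\cup\{0\}$. With $v_0=1$ and $w_0=0$, the choice probabilities and expected revenue are
$$
\mathbb P(Y_t=i\mid S_t=S)=\frac{v_i}{1+\sum_{j\in S}v_j},\qquad r(S,v)=\frac{\sum_{i\in S}v_iw_i}{1+\sum_{i\in S}v_i}.
$$
Put $\rho^*=\max_Sr(S,v)$. The regret of a policy $\pi$ is
$$
\Delta_\pi(T,w,v)=\sum_{t=1}^T\mathbb E[\rho^*-w_{Y_t}].
$$

**Assumption 1** We have $1+\sum_iv_i\le M$, where $M:=1/p_0\ge2$.

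Let $\Delta_\pi(T)$ be the supremum of the regret over all $N$, $w$ and $v$ that satisfy Assumption 1. The letters $c$ and $C$, with or without subscripts, denote positive absolute constants. We write $\mathcal F_t$ for the history before period $t$.

## 3 | ASSORTMENT OPTIMIZATION

The inequality $r(S,v)\le\rho$ is equivalent to $\sum_{i\in S}v_i(w_i-\rho)\le\rho$. Hence $\sum_iv_i(w_i-\rho^*)_+=\rho^*$, and $\{i:w_i\ge\rho^*\}$ is optimal (cf. Talluri & van Ryzin, 2004).

### 3.1 | Stochastic approximation policies

A *stochastic approximation policy* is given by $\rho_1\in[0,1]$ and a deterministic sequence $a_t\in[0,1]$. It sets
$$
S_t=\{i:w_i\ge\rho_t\},\qquad \rho_{t+1}=\rho_t+a_t(w_{Y_t}-\rho_t).
$$
The policy SAP$(\alpha,\beta)$ of Peeters and den Boer is the case $a_t=\alpha/(t+\beta)$, with $\alpha\ge1$ and $\beta\ge\alpha-1$.

Let $\sigma_t^2$ be the sum of the squared weights that $\rho_t$ puts on past revenues, so that $\sigma_1=0$ and $\sigma_{t+1}^2=(1-a_t)^2\sigma_t^2+a_t^2$. We call a sequence *admissible* if it is nonincreasing or if
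$$
a_t/\sigma_{t+1}\to0\qquad(\text{with }0/0:=0).\tag{1}
$$
Every sequence with $a_t=o(t^{-1/2})$ satisfies (1), however irregular it is. Indeed, Cauchy–Schwarz gives $\sigma_{t+1}\ge(1-\prod_{s\le t}(1-a_s))/\sqrt t$.

### 3.2 | Regret upper bound

**Theorem 1** *Let $\pi$ be SAP$(\alpha,\beta)$, with any $\rho_1$. For all $T\in\mathbb N$,*
$$
\Delta_\pi(T)\le C\sqrt{\Big(\frac M\alpha+\alpha\log M\Big)T}+CM\,\frac{\beta+1}{\alpha}\log^2(2T).
$$

Write $x_t=\rho^*-\rho_t$. We measure the error through
$$
f(x)=\sum_iv_i(w_i-\rho^*+x)_+-(\rho^*-x),\qquad x\in\mathbb R.
$$
This function is convex, has slopes in $[1,M]$, and vanishes at $0$. The error $x_t$ may contract at a rate as low as $p_0a_t$. The first step of the proof shows that $f(x_t)$ contracts at the full rate $a_t$, up to noise.

For $h\in(0,1]$ put $\eta=\max\{\sqrt{hM},hM\}$.

**Lemma 1** *If $a_u\le h$ for $s\le u<t$, then*
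$$
\mathbb Ef(x_t)_+\le\prod_{u=s}^{t-1}(1-a_u)\,\mathbb Ef(x_s)_++60\eta .
$$

The second step turns this into a sharper bound on the accumulated error.

**Lemma 2** *If $h/2\le a_u\le h$ for $s\le u<t$, then*
$$
\sum_{u=s}^{t-1}\mathbb E(x_u)_+\le C(t-s)\sqrt{h\log M}+\frac Ch\big(\eta+\mathbb Ef(x_s)_++\mathbb Ef(x_t)_+\big).
$$

### 3.3 | Regret lower bound

**Theorem 2** *There are absolute constants $c,\bar p>0$ such that the following holds for $p_0\le\bar p$ and every $\rho_1$.*

*(i) Every stochastic approximation policy with an admissible sequence that does not depend on $T$ satisfies*
$$
\liminf_{T\to\infty}\frac{\Delta_\pi(T)}{\sqrt T}\ge c\,(M\log M)^{1/4}.
$$

*(ii) For SAP$(\alpha,\beta)$, the same lower limit is at least $c\,(M/\alpha+\alpha\log M)^{1/2}$.*

*Both bounds remain true if the worst case is restricted to $N=2$ and $w=(1/2,1)$.*

The step sizes in (i) may depend on $p_0$ and $w$. Theorems 1 and 2 together give the following.

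**Corollary 1** *For $p_0\le\bar p$, the infimum of $\limsup_T\Delta_\pi(T)/\sqrt T$ over the policies in Theorem 2(i) has order $(M\log M)^{1/4}$. For SAP$(\alpha,\beta)$ this upper limit has order $(M/\alpha+\alpha\log M)^{1/2}$. In particular:*

| Tuning | $\alpha$ | Exact order of the constant |
|---|---|---|
| Parameter-free | $1$ | $M^{1/2}$ |
| Smallest covered by Peeters and den Boer | $M$ | $(M\log M)^{1/2}$ |
| Optimal | $(M/\log M)^{1/2}$ | $(M\log M)^{1/4}$ |

Like Chen et al. (2021) and Peeters and den Boer (2022), we use two assortments that are nearly tied. In addition, we make the cheaper product very popular. Let $q=3p_0\le1/100$, $|\delta|\le1/3$, and
$$
w=(1/2,1),\qquad v_2=\frac{1+\delta}{1-\delta},\qquad v_1=(1+v_2)\Big(\frac1q-1\Big).
$$
Assumption 1 holds because $1+v_2\le3$. Denote the law of the process by $\mathbb P_\delta$.

With $z_t=2\rho_t-1$ and $X_t=2w_{Y_t}-1$, the recursion reads $z_{t+1}=(1-a_t)z_t+a_tX_t$.

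- If $z_t>0$, then $X_t=\pm1$ with probabilities $(1\pm\delta)/2$.
- If $z_t\le0$, then $X_t=\pm1$ with probabilities $q(1\pm\delta)/2$, and $X_t=0$ otherwise.

The regret in period $t$ is $(1-q)|\delta|/2$ if $z_t\le0<\delta$ or $\delta<0<z_t$. For $\delta>0$, the half-line $z\le0$ is therefore a costly trap in which the threshold receives little noise. Large steps make the threshold fall in often, and small steps make it slow to leave.

Suppose that (1) holds. Since $\sigma_t\le1$, we have $a_t\to0$, so $a_t<1$ from some time $t^\circ$ on. For $t\ge t^\circ$ define
$$
\Pi_t=\prod_{u=t^\circ}^{t-1}(1-a_u),\quad Z_t=\frac{z_t}{\Pi_t},\quad b_t=\frac{a_t}{\Pi_{t+1}},\quad A_t=\sum_{u=t^\circ}^{t-1}b_u,\quad B_t=\frac{\sigma_t^2}{\Pi_t^2}.
$$
Then
$$
Z_{t+1}=Z_t+b_tX_t,\qquad B_{t+1}=B_t+b_t^2,\qquad b_t^2/B_{t+1}\to0.\tag{2}
$$
Call a time $s$ *deep* if $Z_s\le-\sqrt{qB_s}$.

The next three lemmas assume (1) and $B_t\to\infty$. The remaining cases are simpler and are handled in the proof of Theorem 2. Thresholds for "large" $s$ or $t$ may depend on $p_0$, the step sizes and the fixed parameters of the lemma, but never on $\delta$.

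The first lemma comes from a diffusion limit under $\mathbb P_0$.

**Lemma 3** *Fix $R>1$ and $H\ge0$.*

*(a) There are $\epsilon_s\to0$ such that, if $s$ is deep, $s\le u'\le u$ and $B_u\le RB_s$, then*
$$
\mathbb P_0\Big(Z_u>0,\ \min_{u'\le k\le u}Z_k\le0\ \Big|\ \mathcal F_s\Big)\le\sqrt{q\min\{1,\log_2(B_u/B_{u'})\}}+\epsilon_s.
$$

*(b) If $s$ is large, $Z_s\le H\sqrt{B_s}$ and $1.9\le B_u/B_s\le2.1$, then*
$$
\mathbb P_\delta(u\text{ is deep}\mid\mathcal F_s)\ge c_0\exp\big(-2H^2-2\delta^2(u-s)\big).
$$

The second lemma shows that a trapped threshold collects too little information to leave. For $\delta\in(0,1/3]$ put $n=\lceil\delta^{-2}\rceil$ and
$$
\Lambda(s,t)=\delta^2q(t-s)+\delta^2\sqrt q\sum_{u=s+1}^t\sqrt{\log_2\big(B_u/B_{\max\{s,u-n\}}\big)}.
$$

**Lemma 4** *Fix $R>1$. If $s$ is large and deep, $t\ge s$, $B_t\le RB_s$ and $\Lambda(s,t)\le1/8$, then $\mathbb P_\delta(Z_t\le0\mid\mathcal F_s)\ge1/2$.*

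The third lemma looks back over the last $J:=\lfloor\sqrt{M/\log M}\rfloor$ doublings of $B$. That many doublings suffice for a fall but not for an escape. Given $t$, put
$$
t_j=\min\{u:B_u\ge2^{j-J}B_t\},\qquad j=0,\dots,J.
$$

**Lemma 5** *Let $p_0\le\bar p$, let $t$ be large, and let $\delta\in(0,1/3]$ satisfy*
$$
E:=\delta^2\big(A_{t_0}^2/B_{t_0}+t-t_0\big)\le\frac{J\log J}{408}.
$$
*Then $\mathbb P_\delta(Z_t\le0)\ge1/4$.*

**Remark 1** We have not optimized $c$ or $\bar p$. Theorem 2 does not cover data-dependent step sizes, or non-monotone sequences that violate (1). We leave these cases open.

### 3.4 | Known time horizon

The last result shows that Theorem 2 fails if the step sizes may depend on $T$. It does not use Assumption 1.

**Theorem 3** *Let $\pi$ be SAP$(1,\beta)$ with $\beta\ge1$ and $\rho_1=1$. For all $N$, $w$, $v$ and $T$,*
$$
\Delta_\pi(T,w,v)\le\beta+14T/\beta+14.
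$$
*For $\beta=4\sqrt T$ the regret is at most $10\sqrt T$.*

Here the threshold is the average revenue to date, including $\beta$ fictitious sales at revenue $1$. This is a form of optimistic initialization (Sutton & Barto, 2018). It keeps the threshold from falling far below $\rho^*$, which is where the traps lie.

## APPENDIX A: PROOFS OF THE RESULTS IN SECTION 3.2

We may assume $\rho^*>0$, since otherwise the regret is zero and $x_t\le0$ for all $t$. A *state* is a point $x\in[\rho^*-1,\rho^*]$. For $x\in\mathbb R$ and $\rho=\rho^*-x$, define
$$
D(x)=1+\sum_{i:w_i\ge\rho}v_i,\qquad Q(x)=\rho^2+\sum_iv_i(w_i-\rho)_+^2,\qquad Q_0=Q(0)>0.
$$
Then $D$ is the right derivative of $f$, and $Q'=2f$. At states we also have $Q\le\rho^2+(1-\rho)(f+\rho)=\rho+(1-\rho)f$. Together with the convexity of $f$, this gives, at states,
$$
Q(x)\le1\ \ (x\le0);\qquad Q_0\le Q(x)\le Q_0+xf(x),\quad x\le f(x)\le xD(x)\ \ (x\ge0).\tag{A1}
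$$

We have $x_{t+1}=x_t-a_t\xi_t$, where $\xi_t=w_{Y_t}-\rho_t\in[-1,1]$. Given $x_t=x$, the first two moments of $\xi_t$ are $f(x)/D(x)$ and $Q(x)/D(x)$.

Let $\Phi$ have a Lipschitz derivative, and write $[\Phi'']_x$ for the essential supremum of $\Phi''$ on $[x-h,x+h]$. For $a\le h$, Taylor's formula gives
$$
L_a\Phi(x):=\mathbb E\,\Phi(x-a\xi)-\Phi(x)\le\frac a{D(x)}\Big(-f(x)\Phi'(x)+\frac{aQ(x)}2[\Phi'']_x\Big).\tag{A2}
$$
This holds whatever the sign of $[\Phi'']_x$.

Finally, put $\varepsilon=\min\{\sqrt{hM},1\}$, so that $\varepsilon=\min\{\eta,1\}$ and $hM/\varepsilon=\eta$. Let $\mathcal E$ be a standard exponential random variable.

**Proof of Lemma 1** We smooth $f$ and then cut it off near zero.

*Smoothing.* Let $\kappa=\varepsilon/(2h)$ and $g(x)=\mathbb Ef(x+h+\mathcal E/\kappa)$. Then $g$ is convex, and
$$
0\le g-f\le3\eta,\qquad g'(y)\ge D(y+h),\qquad g''(y)=\kappa\big(g'(y)-D(y+h)\big)\ \text{ a.e.}
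$$
For $y\ge x-h$ we have $g''(y)\le\kappa(g'(y)-D(x))$. Since $e^{\kappa h}<2$, Gronwall's inequality gives $[g'']_x\le2\kappa(g'(x)-D(x))$. At states with $f(x)\ge\varepsilon$ we have $\varepsilon Q\le\varepsilon(1+f)\le2f$, and hence
$$
\tfrac12aQ(x)[g'']_x\le f(x)\big(g'(x)-D(x)\big).\tag{A3}
$$

*Cutting off.* Let $y_*$ be the smallest $y$ with $f(y)\ge\varepsilon$ and $g'(y)\le2D(y)$. Between $f^{-1}(\varepsilon)$ and $y_*$, the function $g-f$ grows faster than $f$. So $y_*$ is finite and $f(y_*)\le\varepsilon+3\eta\le4\eta$. Put
$$
D_*=D(y_*),\qquad \ell=\eta/D_*\ge h,\qquad \gamma=g'(y_*+h)\le e^{\kappa h}g'(y_*)\le4D_*.
$$
Let $\Phi=0$ on $(-\infty,y_*+h]$, and to the right of this interval let
$$
\Phi'(y)=g'(y)-\gamma\big(1-(y-y_*-h)/\ell\big)_+.
$$
We have $f(y_*+h)\le5\eta$, $0\le g(y_*+h)\le8\eta$ and $\gamma\ell/2\le2\eta$. Therefore
$$
f_+-10\eta\le\Phi\le f_++3\eta.\tag{A4}
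$$

*Drift.* For $x\le y_*$ we have $L_a\Phi(x)=0$ and $f(x)\le4\eta$. For $x>y_*$, (A2) and (A3) give
$$
L_a\Phi(x)\le-af(x)+a\gamma\Big(\frac{f(x)}{D(x)}+\frac{hQ(x)}{2\ell D(x)}\Big)\mathbf 1\{x\le y_*+3\ell\}.
$$
On $(y_*,y_*+3\ell]$, convexity gives $f/D\le f(y_*)/D_*+3\ell\le7\ell$, and so $Q/D\le1/D_*+7\ell$. The last term is thus at most $a(28\eta+2hD_*/\eta+14hD_*)\le44a\eta$. At every state, then,
$$
L_a\Phi\le-af_++44a\eta\le-a\Phi+47a\eta.
$$
Iterating gives $\mathbb E\Phi(x_t)\le\prod_u(1-a_u)\,\mathbb E\Phi(x_s)+47\eta$, and (A4) completes the proof. □

**Proof of Lemma 2** Let $z_0=4\sqrt{h\log(384M)}\ge4h$. Since $x_u\le1$, we may assume $z_0<1$. Define
$$
\lambda(y)=\min\{y_+/Q_0,1\},\qquad \kappa(y)=\frac{\lambda(f(y-h))}{2h},\qquad K(y)=\int_0^y\kappa .
$$
The function $\kappa$ is nondecreasing, is at most $1/(2h)$, and vanishes on $(-\infty,h]$. By (A1), for $z\ge4h$,
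$$
\kappa(z)\ge\frac{\lambda(z)}{4h},\qquad K(z)\ge\frac z2\kappa(z/2)\ge\frac{z\lambda(z)}{16h}.\tag{A5}
$$

*Building blocks.* For $z\in[z_0,1]$ define $\Psi_z$ by $\Psi_z(0)=0$ and
$$
\Psi_z'(y)=\begin{cases}e^{K(y)-K(z)},&y\le z,\\ \big(1-(y-z)/(3h)\big)_+,&y>z.\end{cases}
$$
Let $x\ge0$ be a state and let $a\in[h/2,h]$. Then $[\Psi_z'']_x\le2\kappa(x+h)\Psi_z'(x)$. For $x\le z$ this follows from $e^{1/2}<2$. For $z<x\le z+h$ it follows from $\Psi_z'(x)\ge2/3$. For $x>z+h$ the left side is nonpositive.

Moreover $Q\lambda(f)\le(Q_0+f)\lambda(f)\le2f$, so $aQ(x)\kappa(x+h)\le f(x)$. By (A2), $L_a\Psi_z(x)\le0$.

If $z+h\le x\le z+2h$, then $\Psi_z'(x)\ge1/3$ and $[\Psi_z'']_x=-1/(3h)$. In that case (A1) and (A2) give the stronger bound
$$
L_a\Psi_z(x)\le-\frac{h(x+Q_0)}{24D(x)}.
$$

Now put
$$
\Phi=\frac{48}{h^2}\int_{z_0}^1\lambda(z)D(z+2h)\Psi_z\,dz.
$$
For $x\ge z_0+2h$ and $z\in[x-2h,x-h]$ we have $D(z+2h)\ge D(x)$ and $\lambda(z)(x+Q_0)\ge z\ge x/2$. Hence, at states $x\ge0$,
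$$
L_a\Phi(x)\le-x\,\mathbf 1\{x\ge z_0+2h\}.\tag{A6}
$$

*Size of $\Phi$.* The convexity of $K$ and (A5) give
$$
\int_0^ze^{-(K(z)-K(y))/2}\,dy\le\frac{2z}{K(z)}\le\frac{32h}{\lambda(z)}.
$$
For $x\ge0$ it follows that $\lambda(z)\Psi_z(x)\le34h\,e^{-(K(z)-K(x))_+/2}$, and so
$$
\Phi(x)\le\frac Ch\int_0^\infty D(z+2h)\,e^{-(K(z)-K(x))_+/2}\,dz.
$$
Define $x'>x$ by $f(x'-h)=f(x)+\eta$. The integral over $[0,x']$ is at most $f(x'+2h)\le f(x)+4\eta$. Beyond $x'$ we have $\kappa\ge\varepsilon/(2h)$, because $Q_0\le1$. The rest of the integral is therefore at most $4hM/\varepsilon=4\eta$. Thus $0\le\Phi(x)\le C(f(x)+\eta)/h$ for $x\ge0$.

*Removing the slope at zero.* Since $\lambda(z_0)\ge z_0$, (A5) gives
$$
\omega:=\Phi'(0)\le\frac{192M}h\int_{z_0}^\infty\kappa e^{-K}\le\frac{192M}he^{-z_0^2/(16h)}=\frac1{2h}.
$$
The function $\tilde\Phi(x)=\Phi(x)-\omega x$ vanishes on $(-\infty,h]$, so $L_a\tilde\Phi(x)=0$ for $x\le0$. For $x>0$, the subtraction adds $a\omega f/D\le x/2$ to the drift. With (A6), at every state,
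$$
L_a\tilde\Phi(x)\le-\frac{x_+}2+z_0+2h,\qquad -\frac{f(x)_+}{2h}\le\tilde\Phi(x)\le\frac{C(f(x)_++\eta)}h .
$$
Taking expectations and summing over $u$ proves the lemma. □

**Proof of Theorem 1** We have $\rho^*-w_{Y_t}=x_t+(x_{t+1}-x_t)/a_t$. Summation by parts, as in Peeters and den Boer (2022), gives
$$
\Delta_\pi(T,w,v)=\Big(1-\frac1\alpha\Big)\sum_{t=1}^T\mathbb Ex_t+\frac{T+\beta}\alpha\,\mathbb Ex_{T+1}-\frac\beta\alpha x_1.\tag{A7}
$$

Let $s_0=1$. Let $s_{k+1}$ be the first time at which the step size is at most $h_k/2$, where $h_k=a_{s_k}$, capped at $T+1$. Let $m$ be the first index with $s_m=T+1$. Then $m\le\log_2(2T)$ and $h_{k+1}\ge h_k/3$.

Put $F_k=\mathbb Ef(x_{s_k})_+/h_k$, so that $F_0\le M(\beta+1)/\alpha$. Since $\alpha\ge1$, we have $\prod_{u=s}^{t-1}(1-a_u)\le a_t/a_s$. Lemma 1 therefore gives
$$
F_{k+1}\le F_k+180\big(\sqrt{M/h_k}+M\big).
$$
The numbers $h_0,\dots,h_{m-1}$ at least halve at each step, and all are at least $a_T$. Hence
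$$
\sum_{k\le m}F_k+\sum_{k<m}\big(\sqrt{M/h_k}+M\big)\le(m+1)F_0+C\sqrt{M/a_T}+CMm^2.
$$
Also $\sqrt{M/a_T}\le\sqrt{MT/\alpha}+M(\beta+1)/\alpha$, and
$$
\sum_{k<m}(s_{k+1}-s_k)\sqrt{h_k}\le\sum_{t\le T}\sqrt{2a_t}\le2\sqrt{2\alpha T}.
$$
By (A7), the regret is at most $\sum_{t\le T}\mathbb E(x_t)_++F_m+\beta/\alpha$. Applying Lemma 2 on each interval $[s_k,s_{k+1})$, and using $\beta+1\ge\alpha$, proves the theorem. □

## APPENDIX B: PROOFS OF THE RESULTS IN SECTION 3.3

Under $\mathbb P_\delta$, the variable $Z_t$ is the sum of $Z_{t^\circ}\in[-1,1]$, a martingale of variance at most $B_t$, and a drift of absolute value at most $|\delta|A_t$. When $B_t\ge8$, Chebyshev's inequality gives
$$
\mathbb P_\delta\big(Z_t>|\delta|A_t+3\sqrt{B_t}\big)\le1/8.\tag{B1}
$$

We use the following known facts (Keilson & Wellner, 1978; Harrison & Shepp, 1981; see also Lejay & Pigato, 2018, section 2). Let $\Sigma=1$ on $(0,\infty)$ and $\Sigma=q$ on $(-\infty,0]$. The equation $dO=\sqrt{\Sigma(O)}\,dW$ has a solution that is unique in law, the *oscillating Brownian motion*. The process $\tilde O=O/\sqrt{\Sigma(O)}$ is a skew Brownian motion. That is, $|\tilde O|$ is a reflected Brownian motion, and its excursions from zero receive independent signs, positive with probability $\theta=\sqrt q/(1+\sqrt q)$.

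**Proof of Lemma 3** *The limit.* Work under $\mathbb P_0$, along a sequence $s\to\infty$ with starting values $Z_s/\sqrt{B_s}\to y\in\mathbb R$. Put $O^s_\tau=Z_u/\sqrt{B_s}$, where $u$ is the last index with $B_u\le(1+\tau)B_s$.

By (2), the $O^s$ are martingales whose jumps vanish uniformly on bounded intervals. Their predictable quadratic variations are $\int_0^\tau\Sigma(O^s)+o(1)$. They are therefore tight, with continuous limit points (Jacod & Shiryaev, 2003, theorem VI.4.13). Their fourth moments are locally bounded, so every limit point $O$ is a martingale. Its quadratic variation is the limit of theirs, so that $q\,d\tau\le d\langle O\rangle\le d\tau$.

By the occupation times formula, $O$ spends zero Lebesgue time at $0$, the only discontinuity of $\Sigma$. Hence $\langle O\rangle=\int\Sigma(O)$. We conclude that $O^s$ converges in law, locally uniformly, to the oscillating Brownian motion started at $y$.

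To obtain uniform bounds, it suffices to check them along subsequences on which the rescaled starting values and times converge. If the starting values tend to $-\infty$, both bounds under $\mathbb P_0$ follow from Chebyshev's inequality. So let $y$ be finite.

*(a)* Let $B_{u'}/B_s\to1+\tau'$ and $B_u/B_s\to1+\tau$, and put $d=\tau-\tau'$. By the portmanteau theorem, the upper limit of the probability is at most
$$
\mathbb P\big(O_\tau\ge0,\ O\text{ has a zero in }[\tau',\tau]\big)=\theta P.
$$
Here $P$ is the probability that a Brownian motion started at $|y|/\sqrt q\ge1$ has a zero in $[\tau',\tau]$. If $d=0$, then $P=0$, so assume $d>0$.

The density of this motion at zero at time $\nu$ is at most $e^{-1/(2\nu)}/\sqrt{2\pi\nu}\le1/\sqrt{2\pi(1+\nu)}$. Its expected local time at zero during $[\tau',\tau+d]$ is therefore at most $2d/\sqrt{2\pi(1+\tau')}$. By the strong Markov property, this expectation is at least $P\sqrt{2d/\pi}$. Hence
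$$
P^2\le\min\Big\{1,\frac{1+\tau}{1+\tau'}-1\Big\}\le\min\Big\{1,\log_2\frac{1+\tau}{1+\tau'}\Big\}.
$$
Since $\theta\le\sqrt q$, this proves (a).

*(b)* Now $y\le H$ and $\tau\in[0.9,1.1]$. Let $\mathcal N$ be standard normal. The reflection principle and $1-\theta\ge1/2$ give
$$
\mathbb P\big(\tilde O_\tau<-\sqrt{1+\tau}\big)\ge\mathbb P\big(\sqrt\tau\,\mathcal N>H+\sqrt{1+\tau}\big)\ge2ce^{-H^2}.
$$
So for large $s$, the event $G=\{u\text{ is deep}\}$ satisfies $\mathbb P_0(G\mid\mathcal F_s)\ge ce^{-H^2}$.

In each period, the likelihood ratio $d\mathbb P_0/d\mathbb P_\delta$ has conditional second moment at most $1/(1-\delta^2)\le e^{2\delta^2}$ under $\mathbb P_\delta$. By Cauchy–Schwarz,
$$
\mathbb P_\delta(G\mid\mathcal F_s)\ge\mathbb P_0(G\mid\mathcal F_s)^2e^{-2\delta^2(u-s)}.\qquad\square
$$

**Proof of Lemma 4** Condition on $\mathcal F_s$ throughout. Let $\zeta$ be the first $u\ge s+n$ with $Z_{u-n+1},\dots,Z_u>0$. Let $U$ be the number of $u\in(s,\min\{\zeta,t\}]$ with $Z_u>0$.

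For each such $u$ there is a $k\in[\max\{s,u-n\},u]$ with $Z_k\le0$. Also $\delta^2(t-s)\le1/(8q)$. Lemma 3(a) thus gives, as $s\to\infty$,
$$
\delta^2\big(q(t-s)+\mathbb E_0U\big)\le\Lambda(s,t)+\epsilon_s/(8q)\le1/8+o(1).\tag{B2}
$$
If $\zeta\le t$, then $U\ge n$, so $\mathbb P_0(\zeta\le t)\le1/8+o(1)$. Lemma 3(a) with $u'=s$ gives $\mathbb P_0(Z_t>0)\le1/10+o(1)$. The event $G=\{\zeta>t,\ Z_t\le0\}$ therefore has $\mathbb P_0(G)\ge0.775-o(1)$.

This event is determined by the observations before time $\min\{\zeta,t\}$. The Kullback–Leibler divergence of one observation, of $\mathbb P_0$ relative to $\mathbb P_\delta$, is $-\frac12\log(1-\delta^2)\le\delta^2$ when $Z_u>0$. It is $q$ times as large when $Z_u\le0$. By the chain rule, the divergence of the stopped observations is at most the left side of (B2). Pinsker's inequality gives
$$
\mathbb P_\delta(G)\ge0.775-\tfrac14-o(1)\ge\tfrac12 .\qquad\square
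$$

**Proof of Lemma 5** As $t\to\infty$, we have $t_0\to\infty$, and $B_{t_{j+1}}/B_{t_j}\to2$ by (2). Put
$$
\mu_j=\delta A_{t_j}/\sqrt{B_{t_j}},\qquad e_j=\delta^2(t_{j+1}-t_j).
$$
Cauchy–Schwarz gives $\mu_{j+1}\le\frac34\mu_j+\sqrt{e_j}$. By Young's convolution inequality,
$$
\sum_j\mu_j^2\le16\Big(\mu_0^2+\sum_je_j\Big)\le16E.
$$
Let $L=(\log J)/12$, and call $j<J$ *good* if $\mu_j^2+e_j\le L$. Since $17E\le JL/2$, at least $J/2$ indices are good.

Say that an *attempt* occurs at a good index $j$ if $Z_{t_j}\le(\sqrt L+3)\sqrt{B_{t_j}}$. By (B1) and Markov's inequality, at least $J/4$ attempts occur with probability at least $3/4$. By Lemma 3(b), an attempt at $j$ makes $t_{j+1}$ deep with conditional probability at least
$$
c_0e^{-2(\sqrt L+3)^2-2L}\ge c_0e^{-36}e^{-6L}=c_1/\sqrt J.
$$
The probability that $\lceil J/4\rceil$ attempts occur and all fail is at most $e^{-c_1\sqrt J/4}$. This is at most $1/4$ when $\bar p$ is small. So some $t_j$ is deep with probability at least $1/2$.

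For $s=t_j$, the logarithms in $\Lambda(s,t)$ sum to at most $n\log_2(B_t/B_s)\le nJ$. We also have $n\delta^2\le2$ and
$$
qEJ\le\frac3M\cdot\frac{J^2\log J}{408}\le\frac1{272}.
$$
Cauchy–Schwarz then gives $\Lambda(s,t)\le qE+\sqrt{2qEJ}<1/8$. Applying Lemma 4, with $R=2^J$, at the first deep $t_j$ completes the proof. □

**Proof of Theorem 2** *Reduction to (1).* Let $(a_t)$ be nonincreasing. Suppose its limit $a$ is positive, and choose $k$ with $(1-a)^k<1/2$. A run of $k$ no-purchases has conditional probability at least $p_0^k$ and forces the threshold below $1/2$. The regret for $\delta=1/3$ is then linear in $T$.

If the limit is zero, then $\sigma_{t+1}^2\ge ka_t^2(1-a_{t-k})^{2k}$ for every fixed $k$, and (1) follows. We may therefore assume (1).

*Bounded $B_t$.* Under $\mathbb P_0$, $Z_t$ is an $L^2$-bounded martingale, with a limit $Z_\infty$. If $Z_\infty=0$ almost surely, then $Z_t=0$ for all $t\ge t^\circ$. The same holds under $\mathbb P_{1/3}$, which is equivalent to $\mathbb P_0$ on finite horizons, and the regret is linear.

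Otherwise there are a sign $\chi\in\{-1,1\}$, a number $\gamma>0$ and a time $s$ with
$$
\mathbb P_0(\chi Z_s>3\gamma)>2\gamma,\qquad \sum_{u\ge s}b_u^2\le\gamma^3.
$$
Fix $K>0$ and take $\delta=-\chi K/\sqrt T$. Square summability of $(b_u)$ gives $A_T=o(\sqrt T)$. So for large $T$ we have $|\delta|A_T\le\gamma$ and $\mathbb P_\delta(\chi Z_s>3\gamma)>2\gamma$. By Kolmogorov's inequality, with probability at least $\gamma$ we have $\chi Z_t>0$ for all $t\in[s,T]$. The lower limit of $\Delta_\pi(T)/\sqrt T$ is then at least $\gamma(1-q)K/2$. Since $K$ is arbitrary, it is infinite.

*Part (i) when $B_t\to\infty$.* Cauchy–Schwarz gives $A_{t_0}^2\le t_0B_{t_0}$, so $E\le\delta^2t$. Take $\delta^2=J\log J/(408T)$. Lemma 5 applies to all $t\le T$ beyond a threshold that does not depend on $T$. The regret is thus at least $(1-q)\delta(T-O(1))/8$. Since $J\log J\ge c\sqrt{M\log M}$, this proves (i).

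*Part (ii), the term $\alpha\log M$.* For SAP$(\alpha,\beta)$ there is a $\lambda>0$ with
$$
b_t\sim\lambda t^{\alpha-1},\qquad A_t\sim\frac{\lambda t^\alpha}{\alpha},\qquad B_t\sim\frac{\lambda^2t^{2\alpha-1}}{2\alpha-1}.
$$
Hence $t_0/t\to2^{-J/(2\alpha-1)}\ge1-J/\alpha$. For large $t$ this gives
$$
E\le\delta^2t(J+3)/\alpha\le2J\delta^2t/\alpha.
$$
Take $\delta^2=\alpha\log J/(816T)$ and argue as in part (i). The lower limit is at least $c\sqrt{\alpha\log M}$.

*Part (ii), the term $M/\alpha$.* We may assume $\alpha\le\sqrt M$, since otherwise the previous term is larger. Take $\delta^2=10^{-4}M/(\alpha T)$ and $s=n$. For small $\bar p$ and large $T$ we have $s\le T/2$. The ratio $B_T/B_s$ stays bounded as $T\to\infty$.

Let $s'$ be the first time with $B_{s'}\ge B_s/2$. Then $\delta A_{s'}\le\sqrt{2B_{s'}}$. By (B1) and Lemma 3(b) with $H=5$, the time $s$ is deep with probability at least an absolute constant $c_2$.

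For large $k$ we have $\log_2(B_{k+1}/B_k)\le3\alpha/k$. Since $\max\{s,u-n\}\ge u/2$, the logarithm with index $u$ in $\Lambda$ is at most $6\alpha n/u$. So for $s\le t\le T$,
$$
\Lambda(s,t)\le q\delta^2T+2\sqrt{12q\alpha\delta^2T}\le0.0003+0.12<1/8.
$$
Lemma 4 gives $\mathbb P_\delta(Z_t\le0)\ge c_2/2$ for these $t$. The regret is therefore at least $c\,\delta T$, which has order $\sqrt{MT/\alpha}$. □

## APPENDIX C: PROOF OF THE RESULT IN SECTION 3.4

**Proof of Theorem 3** We use (A1), (A2) and (A7), none of which needs Assumption 1. Put $h=1/\beta\ge a_t$ and $D_0=D(0)$. By (A7), the regret is at most $(T+\beta)\mathbb E(x_{T+1})_++\beta$. For the first claim it thus suffices to show that $\mathbb E(x_t)_+\le14/\beta$ for every $t$.

Let $\tau$ be the first $t$ with $f(x_t)>-\beta a_t/2$. Since $f(x_1)=-1$, we have $\tau>1$. Also $x_t<0$ for $t<\tau$, and hence $x_\tau\le h$.

*Before $\tau$.* Let $g(x)=\mathbb Ef(x-h-2h\mathcal E)$. Then $g$ is convex, and
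$$
f(x-3h)\le g(x)\le f(x),\qquad 0\le g'(y)\le D(y-h),\qquad g''(y)=\tfrac\beta2\big(D(y-h)-g'(y)\big)\ \text{ a.e.}
$$
For $y\le x+h$ we have $g''(y)\le\frac\beta2(D(x)-g'(y))$. Gronwall's inequality, applied leftwards from $x$, gives $[g'']_x\le\beta(D(x)-g'(x))$.

For $t<\tau$ we have $Q(x_t)\le1$ and $\beta a_t/2\le|f(x_t)|$. So (A2) gives
$$
L_{a_t}g(x_t)\le-a_tf(x_t)\le-a_tg(x_t).
$$
Hence $V_t=(t+\beta-1)g(x_t)$, stopped at $\tau$, is a supermartingale with $V_1\le-\beta$. The conditional variance of each increment is at most $D(x_t)Q(x_t)\le D_0$.

At time $\tau$ we have $g(x_\tau)\ge\min\{f(x_\tau),0\}-3hD_0$, and so
$$
V_\tau\ge-\beta/2-3D_0(\tau+\beta)/\beta.
$$
If $\tau+\beta\le m\le\beta^2/(12D_0)$, the martingale part of $V$ must rise by $\beta/4$ within $m$ periods. Kolmogorov's inequality gives
$$
\mathbb P(\tau+\beta\le m)\le16D_0m/\beta^2.
$$
For larger $m$ this bound is trivial. Consequently
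$$
\mathbb E(\tau+\beta)^{-1/2}\le\int_0^\infty\min\Big\{1,\frac{16D_0}{\beta^2y^2}\Big\}dy=\frac{8\sqrt{D_0}}\beta.\tag{C1}
$$

*After $\tau$.* Let $\Phi(x)=(x-h)_+^2$. For $x\le0$ we have $L_a\Phi(x)=0$. For $x>0$, (A1) and (A2) give
$$
L_a\Phi(x)\le\frac aD\big(-2f\cdot(x-h)_++a(1+xf)\big)\le a^2\Big(\frac1{D_0}+h\Big).
$$
We have $\Phi(x_\tau)=0$ and $\sum_{u\ge\tau}a_u^2\le2/(\tau+\beta)$. On $\{\tau\le t\}$, Jensen's inequality therefore gives
$$
\mathbb E[(x_t)_+\mid\mathcal F_\tau]\le(1+\sqrt2)h+\sqrt{\frac2{D_0(\tau+\beta)}}.
$$
On $\{\tau>t\}$ we have $(x_t)_+=0$. With (C1), we obtain $\mathbb E(x_t)_+\le(1+9\sqrt2)/\beta\le14/\beta$.

For $\beta=4\sqrt T$ the regret bound equals $7.5\sqrt T+14$, which is at most $10\sqrt T$ when $T\ge100$. When $T<100$, the regret is at most $T\le10\sqrt T$. □
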